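# Circuit Depth for Datalog over Semirings: Gaps and Intermediate Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal depth of circuits for the provenance polynomials of a Datalog program on inputs of size $m$. Fan, Koutris and Roy proved a gap between $O(\log m)$ and $\Omega(\log^2 m)$ for several fragments of Datalog, and asked whether it holds for all programs. We answer this question negatively, and we determine the true gap for every absorptive semiring that is finite or $\otimes$-idempotent. Over such a semiring, bounded programs have depth $O(\log m)$, every unbounded program needs depth $\Omega(\log m\log^* m)$, and some program attains this bound. Over the same semirings, depth $\Theta(\log^a m)$ occurs for every rational $a>1$, whereas every unbounded monadic program needs depth $\Omega(\log^2 m)$. Finally, we give one linear program with IDBs of arity at most two whose depth is $\Theta(\log m\log\log m)$ over every absorptive semiring.

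## 1 Introduction

The provenance polynomial of a Datalog fact records how the fact depends on the input [GKT07]. Over an absorptive semiring, it always has a circuit of polynomial size [DMRT14]. The least possible *depth* of a circuit measures how well the computation of provenance parallelizes. It also determines the least size of a formula, up to a polynomial.

Fan, Koutris and Roy [FKR25] began the classification of programs by this depth. They showed that bounded programs have depth $O(\log m)$. They proved an $\Omega(\log^2 m)$ lower bound for unbounded programs in two classes: basic chain programs over absorptive semirings, and monadic linear connected programs over absorptive $\otimes$-idempotent semirings. Their main open problem was whether this gap extends to all of Datalog. We address it through the following question:

> *How small can the circuit depth of an unbounded Datalog program be?*

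For arbitrary monotone functions, intermediate depths are easy to obtain by padding. A Datalog program cannot use padding directly. It is preserved under homomorphisms, so it cannot test that two elements are distinct or that its input is large. We will see that it can nevertheless exploit the pigeonhole principle, and we will find the exact limit of this ability.

***Our Contributions.*** The first three results concern absorptive semirings that are *finite or $\otimes$-idempotent*. These include the Boolean semiring and all bounded distributive lattices.

- We prove a depth dichotomy for **all Datalog programs** (Section 4). The depth is $O(\log m)$ if the program is bounded and $\Omega(\log m\log^* m)$ otherwise. Thus every unbounded program needs formulas of size $m^{\Omega(\log^* m)}$.

- We extend the gap between $O(\log m)$ and $\Omega(\log^2 m)$ to **all monadic programs** (Section 5). This removes linearity and connectivity from the lower bound of [FKR25, Theorem 6.5]. For programs that are unbounded over the Boolean semiring, it suffices that the target be definable in monadic second-order logic (MSO).

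- We show that **the general dichotomy is tight** (Section 6.1): some program has depth $\Theta(\log m\log^* m)$. The same construction gives depth $\Theta(\log^a m)$ for every rational $a>1$.

- We show that intermediate depth occurs over **every absorptive semiring**, including the tropical one (Section 6.2). One linear program, which is not connected and has IDBs of arity at most two, has depth $\Theta(\log m\log\log m)$ over all of them. Hence the monadic dichotomy does not extend to arity two.

| Unbounded programs | Lower bound in [FKR25] | Lower bound here | Attained by some program |
|---|---|---|---|
| monadic | $\Omega(\log^2 m)$, if linear and connected and $\otimes$ is idempotent | $\Omega(\log^2 m)$ | $\Theta(\log^2 m)$ |
| linear | none in general | $\Omega(\log m\log^* m)$ | $\Theta(\log m\log\log m)$ |
| all | none in general | $\Omega(\log m\log^* m)$ | $\Theta(\log m\log^* m)$ |

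*Table 1. Circuit depth over absorptive semirings that are finite or $\otimes$-idempotent.*

Section 2 fixes notation, and Section 3 collects the tools used throughout.

## 2 Preliminaries

We use the terminology of [FKR25]. Hidden constants may depend on the program and the semiring, and lower bounds hold for all sufficiently large $m$. Logarithms are binary. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$, and let $\log^* m$ be the least $k$ with $\mathrm{tow}(k)\ge m$.

### 2.1 Datalog

A program $\Pi$ has input predicates (EDBs), derived predicates (IDBs), and one target IDB. Rules are safe: every head variable occurs in the body. The program is *linear* if each body has at most one IDB atom, and *monadic* if each IDB has arity at most one.

An instance $A$ is a finite structure over the EDBs, and $\|A\|$ is its number of elements plus its number of facts. We write $A\to B$ if there is a homomorphism from $A$ to $B$.

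***Normal form.*** In the lower bounds we may assume that the target is a nullary predicate $G$ and that rules contain no constants.

For a target $T$, add the rule $G\leftarrow T(\mathbf x)\wedge Q(\mathbf x)$ with a new EDB $Q$. This preserves unboundedness and increases circuit depth by at most $O(\log m)$. To remove constants, split each predicate according to which positions hold which constants of the program, and split the rules accordingly. This only renames the facts in instances and proof trees. Both steps preserve monadicity and MSO-definability.

We say that $\Pi$ *accepts* $A$ if $G$ has a proof tree in $A$, and *rejects* $A$ otherwise. If $A$ is accepted and $A\to B$, then $B$ is accepted. We let $r\ge1$ bound the arity of the EDBs and $w\ge 1$ bound the number of variables in a rule.

***Unfolded proof trees.*** Given a proof tree in $I$, proceed from the root and give fresh names to the elements of each grounded rule that do not occur in its head. We call the resulting proof tree *unfolded*. Its leaves form an accepted instance $A$ with $A\to I$. Each subtree shares with the rest of the tree only the elements of its root fact.

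A *decomposition* of an instance is a rooted tree with a *bag* of at most $w$ elements at each node. The nodes containing any given element form a nonempty connected set, and each fact is assigned to a node whose bag contains its elements. The grounded rules of an unfolded proof tree give a decomposition of its leaf instance.

### 2.2 Semirings, Provenance and Circuits

Semirings are commutative and satisfy $\mathbf 0\ne\mathbf 1$. A semiring $\mathbb S$ is *absorptive* if $\mathbf 1\oplus x=\mathbf 1$ for all $x$, and *$\otimes$-idempotent* if $x\otimes x=x$ for all $x$. An absorptive semiring is ordered by $x\le y\iff x\oplus y=y$, and $\oplus$ is the join of this order. The Boolean semiring is $\mathbb B$.

The monomial of a proof tree is the product, with multiplicities, of the variables of its leaves. A proof tree is *tight* if no fact repeats along a branch. The *provenance polynomial* $p^I_\Pi(\alpha)$ is the sum of the monomials of the tight proof trees of $\alpha$ in $I$. Over an absorptive semiring a monomial absorbs its multiples, and adding monomials of other proof trees does not change the sum [FKR25, Proposition 2.4].

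The $k$-th iterate of naive evaluation is the sum over proof trees of height at most $k$. The program is *bounded over $\mathbb S$* if, for some fixed $k$, this is the final value of the target on every $\mathbb S$-annotated input.

Circuits have variables, $\mathbf 0$ and $\mathbf 1$ as inputs, and $\oplus$- and $\otimes$-gates of fan-in two.

**Definition 2.1.** $D_{\Pi,\mathbb S}(m)$ is the maximum, over instances $I$ with at most $m$ facts and target facts $\alpha$, of the least depth of a circuit that computes $p^I_\Pi(\alpha)$ as a function over $\mathbb S$.

Over absorptive semirings, optimal formula size is exponential in optimal depth, up to constant factors in the exponent. Indeed, the balancing argument of [Weg83] uses only the identity $F=F|_{y=\mathbf 0}\oplus (y\otimes F|_{y=\mathbf 1})$ for a variable $y$ that occurs once in $F$, and this identity follows from absorption.

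### 2.3 Types

The *rank-$d$ type* of an instance with a tuple of distinguished elements is the set of formulas of quantifier rank at most $d$ that it satisfies. We use two standard facts, for both first-order logic (FO) and MSO [Lib04, Mak04].

1. If two instances are glued along distinguished elements, the rank-$d$ type of the result is determined by their rank-$d$ types.
2. For a fixed vocabulary and tuple length there are finitely many rank-$d$ types. For FO there are at most $\mathrm{tow}(O(d))$, since there are $2^{d^{O(1)}}$ atomic types and each quantifier adds one exponential.

## 3 Known Bounds and Basic Reductions

**Theorem 3.1** ([FKR25, Theorems 4.3 and 6.2]). *Let $\mathbb S$ be absorptive. If $\Pi$ is bounded over $\mathbb S$, then $D_{\Pi,\mathbb S}(m)=O(\log m)$. If $\Pi$ has the polynomial fringe property, meaning that its tight proof trees have polynomial size, then $D_{\Pi,\mathbb S}(m)=O(\log^2m)$. Linear programs have this property.*

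**Theorem 3.2** (Karchmer and Wigderson [KW90]). *Suppose that a monotone Boolean circuit has depth $D$, Alice holds an accepted assignment, and Bob holds a rejected one. With $D$ bits of communication they can find a variable that is true for Alice and false for Bob.*

The next result is a version of the lifting theorem of Raz and McKenzie [RM99].

**Theorem 3.3** ([CFKMP21, Theorem 1.2], for the inner product gadget). *There is an integer $\kappa\geq 1$ with the following property. Let a search problem on $z\in\{0,1\}^N$, $N\ge2$, require decision trees of depth $\Delta$. Give Alice $x_1,\dots,x_N$ and Bob $y_1,\dots,y_N$, all in $\{0,1\}^{\lfloor\kappa\log N\rfloor}$. Solving the problem on $z_i=\langle x_i,y_i\rangle\bmod 2$ requires $\Omega(\Delta\log N)$ bits of deterministic communication.*

### 3.1 Changing the Semiring

The following proposition lets us work over $\mathbb B$ until Section 6.2.

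**Proposition 3.4.** *Let $\mathbb S$ be absorptive and let $\Pi$ be in normal form.*

1. *$D_{\Pi,\mathbb S}\ge D_{\Pi,\mathbb B}$.*
2. *If $\mathbb S$ is $\otimes$-idempotent, then equality holds, and $\Pi$ is bounded over $\mathbb S$ if and only if it is bounded over $\mathbb B$.*
3. *If $\mathbb S$ is finite and $\Pi$ is unbounded over $\mathbb S$, then some program $\Pi'$ is unbounded over $\mathbb B$ and satisfies $D_{\Pi',\mathbb B}=O(D_{\Pi,\mathbb S}+1)$. If $\Pi$ is monadic, so is $\Pi'$.*
4. *If $\mathbb S$ is finite, then some program $\Pi''$ satisfies $D_{\Pi,\mathbb B}\le D_{\Pi'',\mathbb S}\le D_{\Pi,\mathbb B}+O(1)$.*

*Proof.* The first two items are essentially in [FKR25]. For (1), $\{\mathbf 0,\mathbf 1\}$ is a subsemiring isomorphic to $\mathbb B$. For (2), two polynomials that agree over $\mathbb B$ have the same minimal monomial supports. By absorption and idempotence they also agree over $\mathbb S$.

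(3) Introduce a predicate $R_s$ for each predicate $R$ and each $s\in\mathbb S$. Replace each rule by all copies in which the body atoms carry subscripts $s_1,\dots,s_j$ and the head carries their product. For $b\in\mathbb S$, let $\Pi_b$ have these rules and a new target $G'$, with a rule $G'\leftarrow G_s$ for each $s\not\le b$.

An instance $J$ of $\Pi_b$ defines the annotation $v(\alpha)=\bigoplus\{s:\alpha_s\in J\}$, and every annotation arises this way. By distributivity, $G'$ has a proof tree of height at most $k+1$ in $J$ exactly when the $k$-th iterate of $G$ under $v$ is not at most $b$. Suppose that all the programs $\Pi_b$ are bounded, with common bound $k+1$. Given $v$, take $b$ to be the $k$-th iterate. Then $\Pi_b$ rejects, so all later iterates are at most $b$. This would make $\Pi$ bounded, so some $\Pi'=\Pi_b$ is unbounded.

Now take a circuit over $\mathbb S$. Replace each gate $\gamma$ by Boolean gates $\gamma_s$, maintaining that the value of $\gamma$ is the sum of those $s$ for which $\gamma_s$ is true. For $\gamma=\gamma'\oplus\gamma''$ put $\gamma_s=\gamma'_s\vee\gamma''_s$. For $\gamma=\gamma'\otimes\gamma''$ put $\gamma_s=\bigvee_{s'\otimes s''=s}(\gamma'_{s'}\wedge\gamma''_{s''})$. At the output take $\bigvee_{s\not\le b}\gamma_s$. This computes $\Pi_b$, and the depth grows by a constant factor.

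(4) Let $e=|\mathbb S|$. Powers form a decreasing sequence, so $x^e$ is $\otimes$-idempotent for every $x$. The $\otimes$-idempotent elements form a subsemiring, because $(a\oplus b)^2=a\oplus ab\oplus b=a\oplus b$ for such $a,b$. Obtain $\Pi''$ by repeating every EDB atom $e$ times. Its provenance is that of $\Pi$ with each $x$ replaced by $x^e$. By (2), a Boolean circuit for $\Pi$ computes this polynomial when fed the values $x^e$. The lower bound follows from (1). ∎

### 3.2 From Games to Circuit Depth

All our lower bounds come from one game. Let $A,B$ be instances, and give each element $a$ of $A$ a nonempty list $\Lambda(a)$ of elements of $B$. Spoiler names up to $d$ distinct elements of $A$, one at a time, and Duplicator answers each with a member of its list. Duplicator *survives $d$ rounds* if she can ensure that every fact of $A$ whose elements have all been named is mapped to a fact of $B$.

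The reduction below follows the pattern of [RM99, GP14]. We encode list entries redundantly, so that the list size affects only the threshold on $m$ and not the bound itself.

**Lemma 3.5.** *There are constants $C,\delta>0$, depending only on $r$, such that the following holds. Suppose that $\Pi$ accepts $A$ and rejects $B$, and that Duplicator survives $d\ge2r$ rounds with lists of size at most $q$. Then*
$$D_{\Pi,\mathbb B}(m)\ge\delta\, d\log m\qquad\text{for all } m\ge(2q\|A\|)^{Cq}.$$

*Proof.* Let $C=3\kappa r$ and $N=\lfloor m^{1/(Cq)}\rfloor\ge2q\|A\|$. Assign disjoint blocks $J_a\subseteq[N]$ of size $2q$ to the elements $a$ of $A$, and fix surjections $\mathbb Z_q\to\Lambda(a)$. A string $z\in\{0,1\}^N$ defines a map $h_z$ from $A$ to $B$, where $h_z(a)$ is the image of the Hamming weight of $z$ on $J_a$. Since $B$ is rejected, $h_z$ is not a homomorphism. Consider the problem of finding a fact of $A$ that $h_z$ does not preserve.

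We first bound its decision tree depth $\Delta$. An adversary answers $0$ outside the blocks and to the first $q$ queries in each block. At the next query in $J_a$, it names $a$ in the game and fixes the remaining $q$ bits to encode Duplicator's answer. Suppose that the tree outputs a fact after at most $q(d-r)$ queries. At most $d-r$ elements have been named. The adversary names the remaining elements of this fact and encodes those answers too, which is possible because their blocks still have $q$ free bits. The fact is now preserved, so the tree errs. Hence $\Delta>q(d-r)\ge qd/2$.

Next we build an instance $I$. Its elements are the pairs $(a,u)$, where $u$ assigns a string of $\lfloor\kappa\log N\rfloor$ bits to each index in $J_a$. Its facts are all those whose projection to the first coordinates is a fact of $A$. There are at most $\|A\|N^{2\kappa qr}\le m$ of them.

Consider the communication problem of Theorem 3.3. Alice takes the copy of $A$ inside $I$ given by $a\mapsto(a,x|_{J_a})$, which is accepted. Bob maps each $(a,u)$ to the member of $\Lambda(a)$ encoded by the bits $\langle u_i,y_i\rangle \bmod 2$, $i\in J_a$. He takes the facts of $I$ that this map sends to facts of $B$. His instance maps to $B$, so it is rejected.

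By Theorem 3.2, the players find a fact held by Alice and not by Bob using $D_{\Pi,\mathbb B}(m)$ bits. Its projection is not preserved by $h_z$. Theorem 3.3 therefore gives $D_{\Pi,\mathbb B}(m)=\Omega(qd\log N)$. Since $\log N\ge(\log m)/(2Cq)$, the factor $q$ cancels. ∎

We will use the following special case twice.

**Corollary 3.6.** *Let $\Pi$ accept $A$ and reject $B$, and let $k\ge2^{2r+1}$. Give some elements of $A$ positions in $\{0,\dots,k\}$, so that positions within a fact differ by at most one. Let $h_0,h_1$ be maps from $A$ to $B$ that agree on elements without a position. Suppose that $h_0$ preserves all facts avoiding position $k$, and $h_1$ preserves all facts avoiding position $0$. Then $D_{\Pi,\mathbb B}(m)=\Omega(\log k\log m)$ for $m\ge(4\|A\|)^{2C}$.*

*Proof.* Duplicator maintains numbers $\lambda<\rho$, initially $0$ and $k$. When a position strictly between them is named, she moves the nearer of the two to that position. She answers with $h_1$ on positions at least $\rho$, and with $h_0$ otherwise. Each round keeps at least half of $\rho-\lambda$, so $\rho-\lambda\ge2$ for $\lfloor\log k\rfloor-1$ rounds. During these rounds, the positions in a fully named fact are all at most $\lambda$ or all at least $\rho$, so the fact is preserved. Apply Lemma 3.5 with $q=2$. ∎

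## 4 A Depth Dichotomy for General Datalog

In this section we place no restriction on the program.

**Theorem 4.1.** *Let $\Pi$ be a Datalog program, and let $\mathbb S$ be an absorptive semiring that is finite or $\otimes$-idempotent.*

- *If $\Pi$ is bounded over $\mathbb S$, then $D_{\Pi,\mathbb S}(m)=O(\log m)$.*
- *Otherwise $D_{\Pi,\mathbb S}(m)=\Omega(\log m\log^*m)$, and formulas need size $m^{\Omega(\log^*m)}$.*

*If $\Pi$ is unbounded over $\mathbb B$, these lower bounds hold over every absorptive semiring.*

The proof has two steps. Unboundedness yields, for every $d$, a pair of instances on which Duplicator survives $d$ rounds. Pumping a proof tree then reduces their size to $\mathrm{tow}(O(d))$.

***Boundedness and Unravelings.*** We use the standard depth-$d$ unraveling $U_d(A)$ (see [AS18]). Its elements are the nonempty sequences of at most $d$ elements of $A$. A fact $R(\sigma_1,\dots,\sigma_j)$ holds if the $\sigma_i$ are pairwise comparable in the prefix order and their last entries satisfy $R$ in $A$.

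Taking last entries gives $U_d(A)\to A$. If $A\to A'$, then $U_d(A)\to U_d(A')$ entrywise. We also have $U_d(A)\to U_d(A')$ if $A$ and $A'$ have the same rank-$d$ FO type: map each sequence to the responses of a winning strategy in the Ehrenfeucht–Fraïssé game.

**Lemma 4.2.** *If $\Pi$ is unbounded over $\mathbb B$, then for every $d\ge1$ there is an accepted instance $A$ such that $U_d(A)$ is rejected and $\|A\|\le\mathrm{tow}(O(d))$.*

*Proof.* Suppose first that $U_d(I)$ is accepted whenever $I$ is. Choose one accepted instance $I_j$ of each rank-$d$ FO type that has one. These are finitely many, so the instances $U_d(I_j)$ have proof trees of height at most some $k$. Every accepted $I$ satisfies $U_d(I_j)\to U_d(I)\to I$ for some $j$. It therefore has a proof tree of height at most $k$, contradicting unboundedness.

So some accepted $I$ has a rejected unraveling. Unfolding a proof tree in $I$ gives a leaf instance $A\to I$, and $U_d(A)$ is rejected as well. Among all unfolded proof trees of $G$ whose leaf instance $A$ has $U_d(A)$ rejected, take one with the fewest nodes.

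Label each internal node by its predicate and by the rank-$d$ FO type of the leaf instance of its subtree, with the tuple of the node's fact distinguished. Suppose that two nodes on a branch have the same label. Their tuples have the same equality pattern, so we can replace the upper subtree by a renamed copy of the lower one. This gives a smaller unfolded proof tree. By the gluing property, its leaf instance $A'$ has the same type as $A$. Hence $U_d(A')\to U_d(A)$, so $U_d(A')$ is rejected, contradicting minimality.

The height is thus at most the number of labels, which is $\mathrm{tow}(O(d))$. The branching is bounded, so the size is also $\mathrm{tow}(O(d))$. ∎

*Proof of Theorem 4.1.* The upper bound is Theorem 3.1. For the lower bound, Proposition 3.4(1)–(3) lets us assume $\mathbb S=\mathbb B$.

Take $A$ from Lemma 4.2, let $B=U_d(A)$, and let every list be the whole domain of $B$. When Spoiler names $a_i$ in round $i$, Duplicator answers $(a_1,\dots,a_i)$. In this way she survives $d$ rounds. The lists have size at most $(\|A\|+1)^d$, so the threshold in Lemma 3.5 is at most $\mathrm{tow}(cd)$ for a constant integer $c$. Given a large $m$, apply that lemma with $d=\lfloor(\log^*m-1)/c\rfloor$. ∎

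## 5 Circuit Bounds for Monadic Datalog

Call a program *MSO-definable* if an MSO formula defines its target over $\mathbb B$. Monadic programs are MSO-definable, since a fact is derived exactly when it belongs to every interpretation of the IDBs that is closed under the rules. Regular path queries are MSO-definable too.

**Theorem 5.1.** *If $\Pi$ is MSO-definable and unbounded over $\mathbb B$, then $D_{\Pi,\mathbb S}(m)=\Omega(\log^2m)$ for every absorptive semiring $\mathbb S$.*

Together with Theorem 3.1 and Proposition 3.4, this gives the monadic dichotomy.

**Corollary 5.2.** *Let $\Pi$ be monadic, and let $\mathbb S$ be an absorptive semiring that is finite or $\otimes$-idempotent. Then $D_{\Pi,\mathbb S}(m)$ is $O(\log m)$ if $\Pi$ is bounded over $\mathbb S$, and $\Omega(\log^2m)$ otherwise. In the second case it is $\Theta(\log^2m)$ if $\Pi$ has the polynomial fringe property.*

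The idea is to find a piece of an accepted instance that can be repeated freely but cannot be cut.

*Proof of Theorem 5.1.* It suffices to work over $\mathbb B$. Fix an MSO sentence that defines acceptance. Write $\equiv$ for equality of MSO types of the rank of this sentence. Let $H$ be a sufficiently large constant.

*Step 1: a minimal decomposition.* By Lemma 4.2, there is an accepted $I$ with $U_{wH}(I)$ rejected. Among all accepted instances $A\to I$ equipped with a decomposition, choose one that minimizes the sum of the depths of the nodes. Such instances exist by unfolding.

Some branch has more than $H$ nodes. Otherwise, list the elements along each branch in order of first appearance, using a fixed order within each bag. Sending an element to the prefix that ends with it is a homomorphism $A\to U_{wH}(A)$. Since $U_{wH}(A)\to U_{wH}(I)$, this contradicts the choice of $I$.

*Step 2: a repeatable piece.* Keep every second node of this branch. By the sunflower lemma, a long subsequence has bags $X_s$ of equal size whose pairwise intersections all equal one set $Z$. Order $Z$ and each *petal* $X_s\setminus Z$.

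For $s$ above $t$ in the subsequence, consider the nodes in the subtree of $s$ but not in the subtree of $t$. Let $M_{s,t}$ consist of their elements and facts, together with the elements of $X_t$. Distinguish $Z$ and the two petals. We concatenate such pieces by identifying their copies of $Z$, and identifying the lower petal of one with the upper petal of the next.

By Ramsey's theorem, if $H$ is large enough, there are nodes $s,t,u$ in this order with $M_{s,t}\equiv M_{t,u}\equiv M_{s,u}$. Put $M=M_{s,t}$. Since $M_{s,t}M_{t,u}=M_{s,u}$, we have $M^k\equiv M$ for all $k\ge1$.

Let $L$ be the part of $A$ outside the subtree of $s$, together with the elements of $X_s$. Let $R$ be the part in the subtree of $u$. Then $A=LM_{s,u}R$, so
$$A_k=LM^kR$$
is accepted for all $k\geq 1$.

*Step 3: the piece cannot be cut.* Write $\sqcup_Z$ for the union of two copies that share only $Z$, and let $A'=LM_{s,t}\sqcup_Z M_{t,u}R$. Clearly $A'\to A\to I$.

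To decompose $A'$, rename the petal of $t$ throughout the subtree of $t$, and make $t$ a child of $s$. The moved subtree now shares only $Z\subseteq X_s\cap X_t$ with the rest. We thus get a decomposition, after discarding any isolated elements that are left in no bag. Since $t$ was not a child of $s$, the sum of depths has decreased. By minimality $A'$ is rejected. Hence
$$B_k=LM^k\sqcup_Z M^kR\equiv A'$$
is rejected for all $k\geq 1$.

*Step 4: the lower bound.* We give positions to the elements of $A_k$ outside $Z$. Those of $L$ get position $0$, and those of $R$ get position $k$. Those of the $i$-th copy of $M$, except its upper petal, get position $i$. Positions within a fact differ by at most one.

Let $h_0$ send $LM^k$ to the first part of $B_k$, let $h_1$ send $M^kR$ to the second part, and extend both maps arbitrarily. A fact avoiding position $k$ belongs to $LM^k$ or uses only elements of $Z$. In both cases $h_0$ preserves it. The same argument applies to $h_1$ and position $0$.

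Since $\|A_k\|=O(k)$, Corollary 3.6 applies with $k=\lfloor m^\varepsilon\rfloor$ for a small constant $\varepsilon>0$. It gives $\Omega(\log^2m)$. ∎

## 6 Upper and Lower Bounds for Programs of Intermediate Depth

Both programs in this section store information in the elements of the input, and accept when they find an element that stores two different values. Accepting upon an inconsistency is a device from the undecidability proofs of [GMSV93]. Here it acts as padding: a small input runs out of elements, so a long computation must reveal an inconsistency early.

### 6.1 Programs of Prescribed Depth

**Definition 6.1.** A nondecreasing function $g:\mathbb N\to\mathbb N$ is *admissible* if $g(m)$ is computable in time polynomial in $m$, $g(m^2)=O(g(m))$, and $g(2^m)>g(m)$ for all large $m$.

Up to rounding, examples are $\log^*m$, $\log\log m$, and $\log^am$ for rational $a>0$. The second condition implies that $g$ is at most polylogarithmic.

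**Theorem 6.2.** *Let $g$ be admissible, and let $\mathbb S$ be an absorptive semiring that is finite or $\otimes$-idempotent. Then some Datalog program $\Pi$ has $D_{\Pi,\mathbb S}(m)=\Theta(g(m)\log m)$. In particular, the lower bound of Theorem 4.1 is optimal.*

By Proposition 3.4(2) and (4), it suffices to prove this over $\mathbb B$. We encode a number by its bits, and encode the bit positions recursively as smaller numbers. Such encodings are familiar from nonelementary lower bounds in logic, for example [FG04].

***Levels.*** We partition $\mathbb N$ into intervals $V_k=[t_k,t_{k+1})$ of sizes $n_k$, starting with $t_0=0$ and $n_0=1$. For $k\ge1$, let $n_k$ be the least $n$ such that
$$n_{k-1}<n\le2^{n_{k-1}}\quad\text{and}\quad g(t_k+n)>k.$$
If there is no such $n$, let $n_k=2^{n_{k-1}}$. In either case $k+1\le n_k\le2^{n_{k-1}}$.

**Lemma 6.3.** *For large $m$, the level containing $m$ has index $O(g(m))$, and $t_{g(m)}\le m^2$.*

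*Proof.* The sizes increase strictly, so $t_k\le n_{k-1}^2$. Thus, for every $k\geq 1$, either $g(t_{k+1})>k$ or $t_{k+1}\ge2^{\sqrt{t_k}}$. If $k$ is large and the second alternative holds for both $k$ and $k+1$, then $t_{k+2}\ge2^{t_k}$, so $g(t_{k+2})>g(t_k)$. Hence $g(t_{k+2})\ge\min\{k+1,g(t_k)+1\}$ for all large $k$. It follows that $g(t_k)\ge k/2-O(1)$, which gives the first claim.

For $1\le j<g(m)$, every $n\ge m$ satisfies $g(t_j+n)>j$. So $n_j\le\max\{m,n_{j-1}+1\}$, and by induction $n_j\le m+j$. Therefore $t_{g(m)}\le g(m)(m+g(m))\le m^2$. ∎

***Representing Numbers.*** For $i\in V_k$ with $k\ge1$, let $P(i)=V_{k-1}$. For $j\in P(i)$, let $\mathrm{bit}(i,j)$ be bit number $j-t_{k-1}$ of $i-t_k$. Since $n_k\le2^{n_{k-1}}$, these bits determine $i$ within its level.

The EDBs are a unary predicate $\mathit{Zero}$ and binary predicates $E_0,E_1$. An element $x$ *represents* $i$ if it satisfies $N_i$, where
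$$N_0(x)=\mathit{Zero}(x),\qquad N_i(x)=\bigwedge_{j\in P(i)}\exists y\,\big(E_{\mathrm{bit}(i,j)}(x,y)\wedge N_j(y)\big).\tag{1}$$
An instance has a *collision at $k$* if all of $0,\dots,k$ are represented, and some element represents both $k$ and a smaller number.

***The Program.*** We need the following relations on pairs $(i,j)$ with $j\le i$, where $b\in\{0,1\}$:

- $\mathit{First}(i,j)$ holds if $j=\min P(i+1)$;
- $\mathit{Last}(i,j)$ holds if $j=\max P(i+1)$;
- $\mathit{Bit}_b(i,j)$ holds if $j\in P(i+1)$ and $\mathrm{bit}(i+1,j)=b$.

They are decidable in time polynomial in $i$. On structures with a successor relation, a minimum and a maximum, Datalog with equality and negated EDB and equality atoms expresses all polynomial-time queries [Pap85; AHV95, Section 17.4]. When there are no other input relations, these negations can be defined positively from the transitive closure of the successor.

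Add an argument $u$ to each IDB of such a program, restrict all variables to be at most $u$, and use $u$ as the maximum. Equalities can then be removed by substitution. We obtain a negation-free *arithmetic subprogram* over $\mathit{Zero}$ and $\mathit{Succ}$ that computes the four relations on every successor structure $\{0,\dots,K\}$.

The program $\Pi_g$ consists of this subprogram and the following rules, which make $\mathit{Succ}$ an IDB:
$$\begin{aligned}
\mathit{Eq}(y,p)&\leftarrow \mathit{Zero}(y)\wedge \mathit{Zero}(p)\\
\mathit{Eq}(y,p)&\leftarrow \mathit{Succ}(u,y)\wedge \mathit{Succ}(u,p)\\
\mathit{Ok}(u,x,p)&\leftarrow \mathit{Bit}_b(u,p)\wedge E_b(x,y)\wedge \mathit{Eq}(y,p)\qquad(b=0,1)\\
\mathit{Scan}(u,x,p)&\leftarrow \mathit{First}(u,p)\wedge \mathit{Ok}(u,x,p)\\
\mathit{Scan}(u,x,p')&\leftarrow \mathit{Scan}(u,x,p)\wedge \mathit{Succ}(p,p')\wedge \mathit{Ok}(u,x,p')\\
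\mathit{Succ}(u,x)&\leftarrow \mathit{Scan}(u,x,p)\wedge \mathit{Last}(u,p)\\
\mathit{Less}(x,y)&\leftarrow \mathit{Succ}(x,y)\\
\mathit{Less}(x,z)&\leftarrow \mathit{Less}(x,y)\wedge \mathit{Succ}(y,z)\\
G&\leftarrow \mathit{Less}(x,x).
\end{aligned}$$

**Lemma 6.4.** *$\Pi_g$ accepts an instance if and only if the instance has a collision.*

*Proof.* We first prove the following by induction on $i$: if all of $0,\dots,i$ are represented, $u$ represents $i$, and $x$ represents $i+1$, then $\mathit{Succ}(u,x)$ is derived.

Choose representatives $a_0,\dots,a_i$ with $a_i=u$. By induction, $j\mapsto a_j$ is a homomorphism from the successor structure $\{0,\dots,i\}$ to the relations $\mathit{Zero}$ and $\mathit{Succ}$. So the images of all true arithmetic facts are derived. Also by induction, $\mathit{Eq}(y,a_j)$ is derived whenever $y$ represents $j\le i$. By (1), we obtain $\mathit{Ok}(u,x,a_j)$ for every $j\in P(i+1)$. Scanning this interval yields $\mathit{Succ}(u,x)$.

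A collision therefore produces a cycle in $\mathit{Succ}$, and $G$ is derived.

Conversely, suppose that there is no collision. By the pigeonhole principle some number is not represented. Let $K$ be the least such number. Each element $x$ represents at most one number below $K$, which we call $\nu(x)$ when it exists. We show the following by induction on proof trees. Each statement includes the claim that the values of $\nu$ in it are defined.

- $\mathit{Succ}(u,x)$ implies $\nu(x)=\nu(u)+1$, and $\mathit{Eq}(y,p)$ implies $\nu(y)=\nu(p)$.
- Each derived $\mathit{First}$, $\mathit{Last}$ or $\mathit{Bit}_b$ fact is true of the $\nu$-values of its arguments.
- $\mathit{Ok}(u,x,p)$ implies that $\nu(p)\in P(\nu(u)+1)$ and that $x$ satisfies the conjunct of $N_{\nu(u)+1}$ with index $\nu(p)$.
- $\mathit{Scan}(u,x,p)$ implies that $x$ satisfies all conjuncts of $N_{\nu(u)+1}$ with index at most $\nu(p)$.

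For an arithmetic fact, cut its proof tree at the topmost $\mathit{Zero}$ and $\mathit{Succ}$ facts and apply $\nu$. The result is a proof tree of the subprogram on $\{0,\dots,K-1\}$. The cases of $\mathit{Eq}$, $\mathit{Ok}$ and $\mathit{Scan}$ follow directly from their rules. For $\mathit{Succ}(u,x)$, the body shows that $x$ represents $\nu(u)+1\le K$. Since $K$ is not represented, this number is below $K$, so it equals $\nu(x)$.

Thus $\mathit{Succ}$ is acyclic, and $G$ is not derived. ∎

**Lemma 6.5** (Upper bound). *$D_{\Pi_g,\mathbb B}(m)=O(g(m)\log m)$, with circuits of polynomial size.*

*Proof.* The facts of the input use $n\le2m$ elements. If all of $0,\dots,n$ are represented in a subinstance, two of them share a representative. So it suffices to test for a collision at some $k\le n$.

Compute $N_i(x)$ for all $i\le n$ and all $x$ by (1). Each level costs depth $O(\log m)$, and there are $O(g(m))$ levels by Lemma 6.3. Testing for a collision from these values costs depth $O(\log m)$. ∎

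For the lower bound we use a pyramid graph, as in [Coo74, RM99].

**Lemma 6.6** (Lower bound). *$D_{\Pi_g,\mathbb B}(m)=\Omega(g(m)\log m)$.*

*Proof.* Fix $d\ge4$ and put $K=t_{4d}$.

*The accepted instance.* Let $A$ have the elements $0,\dots,K$. Its facts are $\mathit{Zero}(0)$, $\mathit{Zero}(K)$, and $E_{\mathrm{bit}(i,j)}(i,j)$ for $1\le i\le K$ and $j\in P(i)$.

By induction, each $i<K$ represents exactly itself, and $K$ represents exactly $0$ and $K$. Indeed, the out-neighbors of $i$ represent only themselves. So if $i$ represents $i'\ge1$, then $P(i')=P(i)$ and the bits of $i'$ and $i$ agree. Thus $A$ has a collision at $K$ and is accepted.

*The rejected instance.* Identify each pair $(a,b)\in\mathbb N^2$ with $a+b\le2d$ with the number $t_{4d-a-b}+a$. This number lies in $V_{4d-a-b}$, because that level has more than $2d$ members. The pair $(0,0)$ is $K$. If $a+b<2d$, the *children* of $v=(a,b)$ are $(a+1,b)$ and $(a,b+1)$. Both belong to $P(v)$.

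The instance $B$ has a *sound* copy $i^+$ of each $i<K$, and a *broken* copy $v^c$ for each pair $v$ and each child $c$ of $v$. It contains every fact that projects to a fact of $A$, except the edges from $v^c$ to $c^+$.

Since $B\to A$, a collision in $B$ would require a copy of $K$ that represents $K$. All copies of $K$ are broken. However, no $v^c$ represents $v$. To do so, it would need an edge to an element representing $c$. That element would be a broken copy of $c$, which is impossible by induction on the level. So $B$ is rejected.

*The game.* The list of an element consists of its copies, of which there are at most three. Duplicator maintains a path from $(0,0)$ along child edges. Initially it consists of $(0,0)$ alone. Its endpoint $(a,b)$ satisfies two invariants:

1. No named pair lies on the ray $\{(a',b):a'\ge a\}$ or on the ray $\{(a,b'):b'\ge b\}$.
2. Each $a'<a$ is the first coordinate of a named pair, and each $b'<b$ is the second coordinate of a named pair.

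Suppose that Spoiler names a pair on the first ray. Duplicator extends the path along the second ray to $(a,b')$, where $b'>b$ is least such that no named pair has second coordinate $b'$. If he names any other pair on the second ray, she acts symmetrically. Otherwise she keeps the path. In each case the invariants are preserved. By the second invariant $a,b\le d$ during $d$ rounds, so the path stays in the pyramid.

She then answers the named element $v$ with $v^c$ if $v$ is followed by $c$ on the path, and with $v^+$ if $v$ is off the path. An element is unnamed when it joins the path, so no element of the path ever receives its sound copy. Hence she never plays both $v^c$ and $c^+$, and she survives $d$ rounds.

Finally, take $\mu=\lfloor m^\varepsilon\rfloor$ and $d=\lfloor g(\mu)/4\rfloor$. By Lemma 6.3, $\|A\|=O(K^2)=O(\mu^4)$. For a small constant $\varepsilon>0$, Lemma 3.5 applies with $q=3$. Admissibility gives $d=\Omega(g(m))$. ∎

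Lemmas 6.5 and 6.6 prove Theorem 6.2.

### 6.2 A Linear Program over All Absorptive Semirings

Over a semiring such as the tropical one, multiplicities matter. A derivation that stops at an early inconsistency must use each fact no more often than the derivation it replaces. The next program is designed with this in mind.

**Theorem 6.7.** *There is a linear program $\Pi$, all of whose predicates have arity at most two, such that $D_{\Pi,\mathbb S}(m)=\Theta(\log m\log\log m)$ for every absorptive semiring $\mathbb S$.*

***The Program.*** The input is a directed graph with edge labels in $\{0,1,\diamond,\#\}$, given by one EDB $E_a$ per label. A *fork of length $\ell$* is a pair of walks of length $\ell$ that start at the same element and whose last labels differ.

A *counter* is a word $u=u_1\diamond u_2$ with $u_1,u_2\in\{0,1\}^*$. Let $f_0(u)=u$. Let $f_1(u)$ be obtained by adding one to the binary number $u_1u_2$, read from its least significant digit, with $\diamond$ left in place. If $u_1u_2$ contains no $0$, put instead $f_1(u)=0^{|u_1|+1}\diamond0^{|u_2|+1}$.

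The program implements four inferences, where $e\in\{0,1\}$.

1. Derive $M_0(x)$ from a walk that starts at $x$ and spells $\diamond\#$.
2. Derive $M_{1-e}(x')$ from $M_e(x)$ and two walks. The first starts at $x$ and spells $u\#$ for a counter $u$. The second starts at $x'$ and spells $f_e(u)^{\mathrm{rev}}\#$, where rev denotes reversal.
3. Derive $G$ from $M_e(x)$ and three walks. The first starts at $x$ and spells a counter $u_1\diamond u_2$ followed by $\#$. The other two start at a common element and have different last labels. Their lengths are $2|u_1|+c$ and $2|u_2|+c$ for some $c\in\{3,4\}$.
4. Derive $G$ from a fork of length one or two.

Inferences 1 and 4 are nonrecursive rules. For inference 2, a nondeterministic finite transducer computes $f_e$, guessing at the start whether an overflow occurs. We use an IDB $T_s(y,z)$ for each state $s$. Here $y$ moves forward along the first walk, and $z$ moves backward along the second. The rules for the initial state, for a transition that reads $a$ and writes $b$, and for a final state are
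$$\begin{aligned}
T_{s_0}(x,z)&\leftarrow M_e(x)\wedge E_\#(z,z')\\
T_{s'}(y',z')&\leftarrow T_s(y,z)\wedge E_a(y,y')\wedge E_b(z',z)\\
M_{1-e}(z)&\leftarrow T_{s_f}(y,z)\wedge E_\#(y,y').
\end{aligned}$$
A transition that writes two labels moves $z$ back by two edges.

Inference 3 is implemented in the same way. The pointer $z$ first moves back by $c$ edges, and then back by two edges for each digit of $u_1$. Next it moves forward by two edges for each digit of $u_2$, and finally forward by $c$ edges. The state remembers $c$ and the label of the first edge that $z$ traversed.

The program is linear and has arity two. Every step of every walk contributes exactly one leaf to the proof tree.

***Its Provenance.*** Define $w_0=\diamond$ and $w_{i+1}=f_{i\bmod2}(w_i)^{\mathrm{rev}}$, so that $w_{2j+1}=f_1^j(\diamond)$. The two halves of $w_i$ have a common length $\eta_i$. We have $\eta_0=0$, $\eta_{i+1}-\eta_i\in\{0,1\}$, and $\eta_i=\Theta(\log i)$.

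Let $W_i(x)$ be the sum of the monomials of the walks from $x$ that spell $w_i\#$. Let $F_\ell$ be the sum of the monomials of the forks of length $\ell$.

**Lemma 6.8.** *For an instance $I$ with $n$ elements, over every absorptive semiring,*
$$p^I_\Pi(G)=F_1\oplus F_2\oplus\bigoplus_{t=0}^{2n-1}\Big(\bigotimes_{i=0}^t\bigoplus_xW_i(x)^2\Big)\otimes\big(F_{2\eta_t+3}\oplus F_{2\eta_t+4}\big).\tag{2}$$

*Proof.* Every monomial on the right is the monomial of a proof tree. It remains to show that the monomial of each tight proof tree is a multiple of one on the right. This is clear for inference 4.

Any other tight proof tree passes through distinct facts $M_{i\bmod2}(x_i)$ for $i=0,\dots,t$, so $t<2n$. For each $i$, the tree uses a *written* walk from $x_i$ when it derives this fact, and a *read* walk from $x_i$ in the next inference. If the two walks spell the same word for every $i$, that word is $w_i\#$, and the monomial occurs in (2).

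Otherwise, let $i$ be the first index at which they differ. The written walk spells $w_i\#$. Both words contain $\#$ only at the end, so neither is a prefix of the other. Hence the two walks have prefixes that form a fork of some length $\ell\le2\eta_i+2$.

If $\ell\le2$, a monomial of $F_\ell$ divides that of the tree. If $\ell\geq 3$, then $i\ge1$ and $\ell\le2\eta_{i-1}+4$. So $\ell\in\{2\eta_s+3,2\eta_s+4\}$ for some $s<i$. The written and read walks with indices $0,\dots,s$, together with this fork, give a monomial of (2). They occupy distinct leaves of the proof tree, so this monomial divides that of the tree. ∎

*Proof of Theorem 6.7.* For the upper bound, view each $E_a$ as an $n\times n$ matrix, where $n\le 2m$. Put $E=\bigoplus_aE_a$, and let $\vec{\mathbf 1}$ be the all-ones vector. The vector $W_i$ is the product of the matrices along $w_i\#$, applied to $\vec{\mathbf 1}$. Moreover,
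$$F_\ell=\bigoplus_x\bigoplus_{a\ne b}(E^{\ell-1}E_a\vec{\mathbf 1})_x\otimes(E^{\ell-1}E_b\vec{\mathbf 1})_x.$$
Each matrix product needed in (2) has $O(\log m)$ factors. A balanced tree of matrix multiplications computes it in depth $O(\log m\log\log m)$. The remaining operations add depth $O(\log m)$, and the total size is polynomial.

For the lower bound, work over $\mathbb B$. Let $t=\lfloor m^\varepsilon\rfloor$ and $\ell=2\eta_t+3=\Theta(\log m)$. Let $A$ be the disjoint union of paths spelling $w_0\#,\dots,w_t\#$ and of one fork. The branches of the fork spell $0^\ell$ and $0^{\ell-1}1$, and they share only their first element. By (2), $A$ is accepted.

Obtain $B$ by replacing the fork with two disjoint copies, one missing the first tip and the other missing the second. Then $B$ has no fork, so it is rejected by (2).

Give the elements of the fork in $A$ the positions $0,\dots,2\ell$, from tip to tip. Let $h_0$ map the fork to the copy missing position $2\ell$, and let $h_1$ map it to the other copy. Missing tips are mapped arbitrarily, and both maps fix the paths. Since $\|A\|=O(t\log t)$, Corollary 3.6 applies for a small constant $\varepsilon>0$. It gives depth $\Omega(\log\ell\log m)=\Omega(\log m\log\log m)$. ∎

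## 7 Related Work

***Provenance Circuits.*** Semiring provenance is due to Green, Karvounarakis and Tannen [GKT07], and polynomial-size circuits for Datalog to Deutch, Milo, Roy and Tannen [DMRT14]. The closest work to ours is [FKR25]. Theorem 5.1 implies its lower bounds for regular path queries and for monadic linear connected programs. It does not subsume the $\Omega(\log^2 m)$ bound proved there for general chain programs.

***Boundedness of Datalog.*** Ajtai and Gurevich [AG94] showed that a program is bounded exactly when it is FO-definable. Applying the sunflower lemma along a tree decomposition, as we do in Section 5, is a technique from this line of work [AG94, ADK06]. Finite-state methods for monadic boundedness go back to [CGKV88]. Rossman [Ros17] connected homomorphism-closed queries to formula lower bounds through tree-depth and blow-ups of structures. Section 4 uses a connection of the same kind, and obtains an explicit rate by bounding the size of the witnesses.

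***Monotone Circuit Depth.*** The $\Omega(\log^2n)$ bound for connectivity is from [KW90]. Raz and McKenzie [RM99] separated the monotone NC hierarchy. They also proved a polynomial depth lower bound for the generation problem, which is expressible in Datalog. So the existence of programs deeper than $\log^2m$ already follows from their work. Their hierarchy restricts the shape of the input as a function of its size, whereas Theorem 6.2 realizes each depth by one program on unrestricted inputs. Cavalar and Oliveira [CO23] prove monotone size and depth dichotomies for Boolean constraint satisfaction problems.

## 8 Conclusion

Over absorptive semirings that are finite or $\otimes$-idempotent, the least circuit depth of an unbounded Datalog program is $\Theta(\log m\log^*m)$. For monadic programs it is $\Theta(\log^2m)$. Intermediate depth occurs over every absorptive semiring.

Two questions remain. First, for an infinite semiring that is not $\otimes$-idempotent, our general lower bounds cover only programs that are unbounded over $\mathbb B$. We do not know whether the same gaps hold for all programs that are unbounded over the tropical semiring. Second, the least depth of an unbounded *linear* program over $\mathbb B$ lies between $\log m\log^*m$ and $\log m\log\log m$, and we leave its exact order open.
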